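# Minimax Rates in Heterogeneous Factor Regression with No More Samples than Factors per Group

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factor regression for heterogeneous subpopulations removes the latent factors of each group and pools the residuals to estimate a shared sparse coefficient. We study the case in which no residual is left: each of $G$ groups has $m$ samples and $K\ge m$ factors. We take $m$ and $K$ fixed, and $G$ at most polynomial in the dimension $p$, with $\log p=o(G)$. Loadings are bounded and pervasive, errors are Gaussian, and the coefficient is $s$-sparse with bounded $\ell_1$ norm. The factor laws are sub-Gaussian, may differ between groups, and satisfy a small-ball condition. Put $d=K-m+1$. For bounded $s$ and $G\le p^A$ with $A<1+d/4$, we prove that the minimax $\ell_2$ error is of exact order $(\log p/G)^{2/(d+4)}$. For $G\ge p^{1+d/4}$ and $s\le\sqrt p$, it is $\sqrt{s/p}$ up to a factor $p^{o(1)}$. Thus the coefficient remains estimable, the usual root-$n$ term is unattainable, and the $\sqrt{s/p}$ term in the existing theory cannot be improved by a power of $p$.

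**Key words and phrases:** Factor models, finite exchangeability, heterogeneity, incidental parameters, minimax lower bound.

## 1. Introduction

Data assembled from many sources often carry latent structure specific to each source. Fan et al. (2018) fit a factor model to each source, remove the factors by principal component analysis (PCA), and pool what remains. Wang et al. (2023) develop this idea for regression. In their model the factors have group-specific coefficients, and the idiosyncratic components have a shared coefficient $\beta^*\in\mathbb R^p$. Suppose that $\beta^*$ is $s$-sparse and that the idiosyncratic covariance has a bounded number of nonzero entries per row. Their Theorem 1(c) then gives the $\ell_2$ rate

$$\sqrt{\frac{s\log p}{n}}+\sqrt{\frac sp},\tag{1.1}$$

where $n$ is the total sample size, under growth conditions that include $n=o(p^2)$. The first term is familiar from ordinary sparse regression (Raskutti, Wainwright and Yu (2011)). For one large group with a bounded extra factor effect, Fan, Lou and Yu (2024) reduce the second term to order $\sqrt s/p$.

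The conditions stated for (1.1) place no lower bound on the group sizes. Yet groups such as families, matched pairs and small batches can be numerous and tiny. When a group has no more samples than factors, PCA removes all of its data. We ask whether $\beta^*$ can still be estimated, and what becomes of the two terms in (1.1).

This is an incidental parameter problem in the sense of Neyman and Scott (1948). The closest work concerns short panels with observed regressors and individual coefficients. Chamberlain (1992) treats the regular case, with more periods than coefficients. When the two numbers are equal, Graham and Powell (2012) estimate common parameters from units with nearly singular designs. Chen, Jin and Ren (2026) obtain faster rates in that case under smoothness assumptions. Botosaru and Powell (2026) allow fewer periods than coefficients, assuming that the relevant coefficient moments do not vary with the design. In our problem the design is latent, its rows are independent and identically distributed (i.i.d.) within a group, and no smoothness or homogeneity links the groups. We know of no earlier minimax result for this setting.

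With $G$ groups of $m\le K$ samples, the answer depends on $d=K-m+1$, the codimension of the singular $m\times K$ matrices. Under the assumptions of Section 4, which include Gaussian errors and a small-ball condition on group-specific factor laws, we prove the following.

- For bounded $s$, the first term of (1.1) must be replaced by $(\log p/G)^{2/(d+4)}$. The exponent is $2/5$ when $m=K$, $1/3$ when $m=K-1$, and $2/7$ when $m=K-2$.
- For $s\le\sqrt p$, the second term is necessary up to a factor $p^{o(1)}$, for any polynomial number of groups.
- A weighted Dantzig selector attains both bounds, the second up to an arbitrarily small power of $p$.

The lower bounds hide a change in the error covariance inside random nuisance parameters. This device is known from variance estimation; see Shen et al. (2020) and Aronow and Lopatto (2026). The difficulty here is that the required change in the loadings depends on the realized factors, whereas the model fixes the loadings before the factors are drawn. We overcome this using the fact that finitely exchangeable laws are signed mixtures of i.i.d. laws (Kerns and Székely (2006); Janson, Konstantopoulos and Yuan (2016)). Our main construction, Lemma 4, absorbs the negative weights into a positive mixture without increasing the order of the probability of near singularity.

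Section 2 describes the model, and Section 3 gives the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows.

## 2. Motivation and Model Framework

### 2.1. Factor model framework

For $g=1,\dots,G$, we observe $X_g\in\mathbb R^{m\times p}$ and $Y_g\in\mathbb R^m$, where

$$X_g=F_g\Lambda_g+U_g,\qquad Y_g=F_g\gamma_g^*+U_g\beta^*+\epsilon_g.\tag{2.1}$$

Here $F_g\in\mathbb R^{m\times K}$ contains the latent factors, $\Lambda_g\in\mathbb R^{K\times p}$ contains the loadings, and the rows of $U_g$ have a common covariance $\Sigma_u$. This is model (4.1) of Wang et al. (2023), with equal group sizes and equal numbers of factors. Throughout,

$$1\le m\le K,\qquad d=K-m+1,\qquad n=mG.$$

### 2.2. Motivation

Let $\sigma_m(F)=\min_{\|v\|=1}\|F'v\|$. Typically $\sigma_m(F_g)>0$, so no combination of the samples in a group is free of the factors. However, if $\sigma_m(F_g)^2\le h$, some combination has a factor contribution of order $h$ to each second moment. For a continuous factor law, about $Gh^{d/2}$ groups have this property. Pooling them suggests an entrywise error of order

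$$h+\sqrt{\frac{\log p}{Gh^{d/2}}},$$

which is smallest at $h\asymp(\log p/G)^{2/(d+4)}$. These groups must be recognized from $X_gX_g'/p$, whose entries fluctuate by $p^{-1/2}$. This suggests that $h$ cannot be much smaller than $p^{-1/2}$.

This heuristic concerns one method only. In particular, it does not exclude bias corrections that use the well-conditioned groups. Theorem 1 covers all estimators.

## 3. Model Estimation

Following the idea of Graham and Powell (2012), we concentrate on nearly singular groups. Choose a bandwidth $h$, an integer $L\ge2$ and a tuning parameter $\lambda$. Let $\psi(x)=(1-e^{-\max(x,0)})^L$, and apply $\psi$ to symmetric matrices through their eigenvalues. The procedure has three steps.

1. Compute $S_g=X_gX_g'/p$ and $\hat t=h\lceil\min_g\lambda_{\min}(S_g)/h\rceil+4h$.

2. Put $\Psi_g=\psi\{(\hat tI-S_g)/h\}$, and form
$$\hat\Sigma=\frac{\sum_gX_g'\Psi_gX_g}{\sum_g\operatorname{tr}\Psi_g},\qquad \hat\xi=\frac{\sum_gX_g'\Psi_gY_g}{\sum_g\operatorname{tr}\Psi_g}.$$

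3. Compute the Dantzig selector (Candès and Tao (2007))
$$\hat\beta\in\operatorname{argmin}\{\|\beta\|_1:\|\hat\xi-\hat\Sigma\beta\|_\infty\le\lambda\}.\tag{3.1}$$

The threshold $\hat t$ adapts to the unknown level $\operatorname{tr}(\Sigma_u)/p$. No factor or loading is estimated.

## 4. Theoretical Properties

We first give the lower bounds, then the rate of (3.1), and finally the minimax rates that follow. We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_{\max}$ is the largest absolute entry.

Let $\mathcal P(s,M)$ be the class of models (2.1) that satisfy the following assumptions for every $g$.

**Assumption 1 (Pervasiveness).** *The eigenvalues of $p^{-1}\Lambda_g\Lambda_g'$ lie in $[1/M,M]$. The vector $\gamma_g^*$ and all columns of $\Lambda_g$ have norm at most $M$.*

**Assumption 2.** *The rows $f$ of $F_g$ are i.i.d. from a law $P_g$ with mean zero, identity covariance and $\mathbb E\exp(\|f\|^2/M^2)\le2$. The rows of $U_g$ are i.i.d. $N(0,\Sigma_u)$, and the entries of $\epsilon_g$ are i.i.d. $N(0,\sigma^2)$. All the $F_g$, $U_g$ and $\epsilon_g$ are independent.*

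**Assumption 3.** *We have $\lambda_{\min}(\Sigma_u)\ge1/M$, $\|\Sigma_u\|_1\le M$ and $\sigma^2\le M$. The vector $\beta^*$ is $s$-sparse and $\|\beta^*\|_1\le M$.*

**Assumption 4 (Small balls).** *For $0<t\le1$, $\mathbb P\{\sigma_m(F_g)\le t\}\ge t^d/M$.*

As in Wang et al. (2023), the factor laws need not agree across groups. By Lemma 1 and scaling, Assumption 4 holds for large $M$ if the $P_g$ have densities bounded below on a common neighborhood of the origin. For pairs, $m=2$, it follows from Assumption 2 once $M$ is large.

We fix $m$, $K$, $M$ and $A>0$, and take all limits along sequences with

$$p\to\infty,\qquad\log p=o(G),\qquad G\le p^A.\tag{4.1}$$

Define
$$r_s=\Big(\frac{\log p}{sG}\Big)^{2/(d+4)}.$$

### 4.1. Lower bounds

**Theorem 1.** *There are $M_0,c>0$, depending only on $K$, with the following property. Suppose that (4.1) holds, $M\ge M_0$ and $1\le s\le\sqrt p$. Let $\mathcal P_I$ be the subclass of $\mathcal P(s,M)$ with $\Sigma_u=I$.*

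*(a) If $sr_s\le1$, then*
$$\liminf_{p\to\infty}\ \inf_{\tilde\beta}\sup_{\mathcal P_I}\mathbb P\big(\|\tilde\beta-\beta^*\|\ge c\sqrt s\,r_s\big)\ge\tfrac12.$$

*(b) For every fixed $\kappa>0$,*
$$\liminf_{p\to\infty}\ \inf_{\tilde\beta}\sup_{\mathcal P_I}\mathbb P\big(\|\tilde\beta-\beta^*\|\ge\tfrac12\sqrt s\,p^{-1/2-\kappa}\big)\ge\tfrac12.$$

*The infima are over all estimators. For $s=1$, both statements also hold in the maximum norm.*

The models in the proof have bounded factors and standard Gaussian idiosyncratic components, so they also satisfy Assumptions 1–4 of Wang et al. (2023). Taking $s=1$ and $p=n$ in (a) shows that no estimator attains (1.1) when $m\le K$. A condition on the group sizes is therefore indispensable in their theorem.

The two bounds have different causes. The proof of (a) reveals each $F_g$ up to an unknown, well-conditioned linear map, so recovering the factors up to such a map would not help. Statement (b) comes from the factors being latent, and it persists when $\Sigma_u$ is known.

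### 4.2. Convergence of the proposed estimator

**Theorem 2.** *Suppose that (4.1) holds. Fix $\kappa\in(0,1/2)$ and an integer $L\ge\max\{2,d/(8\kappa)\}$. Let $h=r_1+p^{-1/2+\kappa}$ and $\lambda=C_0h$, with $C_0$ a sufficiently large constant. With probability tending to one, uniformly over $s$ and $\mathcal P(s,M)$,*
$$\|\hat\beta-\beta^*\|\le C\sqrt s\,h,\qquad\|\hat\beta-\beta^*\|_\infty\le C\|\Sigma_u^{-1}\|_1h,$$
*where $C$ does not depend on $p$, $G$ or $s$.*

### 4.3. Minimax rates

Let $\mathfrak R$ be the infimum of all $x$ such that $\inf_{\tilde\beta}\sup_{\mathcal P(s,M)}\mathbb P(\|\tilde\beta-\beta^*\|>x)\le1/4$.

**Corollary 1.** *Suppose that (4.1) holds and $M\ge M_0$.*

*(a) If $A<1+d/4$ and $s$ is bounded, then*
$$\mathfrak R\asymp\Big(\frac{\log p}{G}\Big)^{2/(K-m+5)}.$$
*For $A<1+d/4$ and arbitrary $s\ge1$, this is also the minimax rate in the maximum norm over the subclass with $\|\Sigma_u^{-1}\|_1\le M$.*

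*(b) If $G\ge p^{1+d/4}$ and $s\le\sqrt p$, then $\mathfrak R=\sqrt{s/p}\;p^{o(1)}$.*

For bounded $s$ and $G\asymp p^\alpha$, the error is therefore $p^{-\min\{2\alpha/(d+4),\,1/2\}+o(1)}$. When $d\le3$, the change of regime occurs inside the range $n=o(p^2)$ studied by Wang et al. (2023).

## 5. Conclusion

Under Assumptions 1–4, groups with no more samples than factors still carry information about the shared coefficient. How much they carry is determined by the codimension $d$ and by the precision $p^{-1/2}$ with which near singularity can be detected.

The results have several limits. For growing $s$, Theorems 1(a) and 2 differ by a factor $s^{2/(d+4)}$ in the first term of the $\ell_2$ rate. We have not determined the factor $p^{o(1)}$ in Corollary 1(b). The upper bound uses Gaussian errors, and its tuning depends on $K$ and $M$. Finally, the lower bounds use factor laws that vary between groups, so they do not cover the smaller model in which all factors are Gaussian.

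## Supplementary Material

In Sections S1–S3, the constants $c$ and $C$ depend only on $K$ and on any displayed subscripts. We take $p$ sufficiently large throughout.

### S1. Supporting lemmas

Let $P_0$ be the uniform law on $[-1,1]^K$.

**Lemma 1.** *(a) If $F$ is uniform on an axis-parallel cube of side $\rho$ in $\mathbb R^{m\times K}$, then $\mathbb P\{\sigma_m(F)\le t\}\le C(t/\rho)^d$.*

*(b) If $F\sim P_0^{\otimes m}$ and $t\le1$, this probability is at least $ct^d$.*

*(c) The bound in (b) also holds if $m=2$ and the rows are i.i.d. with $\mathbb E\|f\|^2=K$.*

*Proof.* If $\sigma_m(F)\le t$, some row is within $\sqrt m\,t$ of the span of the others. This neighborhood of the span meets a cube of side $\rho$ in $\mathbb R^K$ in volume at most $C\rho^{m-1}t^d$, which gives (a).

Conversely, $\sigma_m(F)$ is at most the distance from the last row to the span of the others. That span almost surely has dimension $m-1$, so its $t$-neighborhood has volume at least $ct^d$ in the unit ball. This gives (b).

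For (c), the ball of radius $\sqrt{2K}$ has probability at least $1/2$. Partition it into at most $Ct^{1-K}$ sets, each within $t/2$ of a line through the origin. By the Cauchy–Schwarz inequality, both rows fall in the same set with probability at least $ct^{K-1}=ct^d$. In that case $\sigma_2(F)\le t$. ∎

**Priors.** Call a law $P$ on $\mathbb R^K$ *admissible* if it is symmetric about the origin, is supported in the ball of radius $\sqrt{K+1}$, and satisfies $P\ge P_0/(m+1)$. Let $\pi$ be the probability density proportional to $\exp\{-1/(1-\|v\|^2)\}$ on the unit ball of $\mathbb R^K$.

In all our priors the groups are independent. Each group draws an admissible factor law $P$, together with loading columns and a vector $\gamma$ in the unit ball. At least $p/2$ of the columns are i.i.d. from $\pi$.

The covariance $\Gamma$ of an admissible law has eigenvalues in $[c,C]$. Replacing $(F,\Lambda,\gamma)$ by $(F\Gamma^{-1/2},\Gamma^{1/2}\Lambda,\Gamma^{1/2}\gamma)$ leaves the data unchanged and gives factors with identity covariance. For $M\ge M_0(K)$, the conditions on the factors then hold, with Assumption 4 following from Lemma 1(b). By Hoeffding's inequality, Assumption 1 holds in all groups except with prior probability $CGe^{-cp}=o(1)$. It therefore suffices to bound Bayes error probabilities under these priors, and we work with the unnormalized $F$.

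**Changing the loadings.** Write $z=(\ell,\gamma)\in\mathbb R^{2K}$, where $\ell$ is a loading column, and put $\bar\pi(z)=\pi(\ell)\pi(\gamma)$. A *tilt* is a function $a(z)$ with $|a|\le1$ and $\int a\bar\pi=0$, so that $(1+a)\bar\pi$ is a probability density.

Suppose that the $s$ columns in a block $B$ share the loading $\ell$. Take
$$\Sigma_u=I,\qquad\beta^*=\delta1_B,\qquad b=\sqrt s\,\delta\le\tfrac12,\qquad\sigma^2=1-b^2.\tag{S.1}$$
Let $x$ be the sum of these columns of $X$ divided by $\sqrt s$, and let $y=Y$. Given $F$ and $z$, the pair $(x,y)$ has density $\phi_b(x-\sqrt sF\ell,\,y-F\gamma)$. Here $\phi_b$ is the density of $m$ independent standard normal pairs with correlation $b$. The orthogonal contrasts within the block are pure noise, independent of everything else. Define
$$q_F^b[a](x,y)=\int\phi_b(x-\sqrt sF\ell,\,y-F\gamma)\,a(z)\bar\pi(z)\,dz.$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For $0<t\le1$, put $\chi_t(z)=\zeta\{(1-\|\ell\|^2)/t\}\,\zeta\{(1-\|\gamma\|^2)/t\}$. Direct differentiation gives, for each multi-index $\iota$,
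$$|\partial^\iota(\chi_t\bar\pi)|\le C_\iota t^{-2|\iota|}\bar\pi.$$
Also $\int(1-\chi_t)\bar\pi\le Ce^{-1/(2t)}$.

For $F$ of full row rank and an integer $k\ge2$, define
$$H(F)=F'(FF')^{-2}F,\qquad D_F=\sum_{i,j}H_{ij}(F)\,\partial_{\ell_i}\partial_{\gamma_j},\qquad a_{F,t}=\sum_{j=1}^{k-1}\frac{(-\delta)^j}{j!}\frac{D_F^j(\chi_t\bar\pi)}{\bar\pi},$$
with $a_{F,t}=0$ where $\bar\pi=0$. Then
$$\int a_{F,t}\bar\pi=0,\qquad\|a_{F,t}\|_\infty\le C_k\sum_{j=1}^{k-1}\big(\delta\|H(F)\|t^{-4}\big)^j.\tag{S.2}$$
This also holds for complex $F$ with $FF'$ invertible, where the prime denotes transposition without conjugation.

**Lemma 2.** *For real $F$ of full row rank,*
$$\int\frac{(q_F^b[1+a_{F,t}]-q_F^0[1])^2}{q_F^0[1]}\le C_k\big(b^{2k}+b^2e^{-1/(2t)}\big).$$

*Proof.* We have $\partial_b\phi_b=\sum_i\partial_{x_i}\partial_{y_i}\phi_b$ and $FH(F)F'=I_m$. Hence $\delta^jD_F^j$ acts on $\phi_b(x-\sqrt sF\ell,y-F\gamma)$ as $b^j\partial_b^j$. Integration by parts gives
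$$q_F^b[1+a_{F,t}]-q_F^0[1]=\int\{R_b\chi_t+(\phi_b-\phi_0)(1-\chi_t)\}\bar\pi\,dz,$$
where $R_b=\sum_{j=0}^{k-1}(-b)^j\partial_b^j\phi_b/j!-\phi_0$, and all kernels are evaluated at $(x-\sqrt sF\ell,y-F\gamma)$.

Each $\partial_b^j\phi_b$ is a polynomial times $\phi_b$, and $\phi_b^2/\phi_0$ has Gaussian decay uniformly in $b\in[0,1/2]$. Taylor's theorem thus gives $\int R_b^2/\phi_0\le C_kb^{2k}$ and $\int(\phi_b-\phi_0)^2/\phi_0\le Cb^2$. For any integrand $e$, the Cauchy–Schwarz inequality gives
$$\Big(\int e\bar\pi\,dz\Big)^2\le q_F^0[1]\int\frac{e^2}{\phi_0}\bar\pi\,dz.$$
Divide by $q_F^0[1]$ and integrate over $(x,y)$. ∎

Let $\operatorname{Sym}$ average a measure on matrices over all permutations and sign changes of the $m$ rows. For a law $\nu$ on $\mathbb R^K$, let $\nu^\circ$ be the average of $\nu$ and its reflection. The next lemma is the classical polarization identity behind signed de Finetti representations.

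**Lemma 3.** *For laws $\nu_1,\dots,\nu_m$ and $I\subset\{1,\dots,m\}$, put $P_I=(P_0+\sum_{i\in I}\nu_i^\circ)/(1+|I|)$. Then*
$$\operatorname{Sym}(\nu_1\otimes\dots\otimes\nu_m)=\frac1{m!}\sum_I(-1)^{m-|I|}(1+|I|)^mP_I^{\otimes m}.$$

*Proof.* Expand the tensor powers. By inclusion–exclusion, only the terms that contain every $\nu_i^\circ$ survive. These are the $m!$ orderings of their product. ∎

### S2. Proof of Theorem 1(a)

Lemma 2 hides $\beta^*$ by a change of the loading law that depends on $F$. We now realize this change within the model.

A *dyadic cube* is a cube of the grid of mesh $2^{-j}$, $j\ge0$, contained in $[-1,1]^K$ or in $[-1,1]^{m\times K}$. All factor laws in this section have densities, so we ignore boundaries. A *cell* is a maximal dyadic cube $R\subset[-1,1]^{m\times K}$ whose side $\tau_R$ satisfies $\inf_R\sigma_m\ge4K\tau_R$.

The cells form a Whitney partition of the nonsingular matrices in $[-1,1]^{m\times K}$, and the partition is invariant under signed row permutations. Since $\sigma_m\le\sqrt K$, no cell has side one. The parent of a cell has Frobenius diameter at most $2K\tau_R$ and contains a point with $\sigma_m<8K\tau_R$. Hence
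$$4K\tau_R\le\sigma_m(F)\le10K\tau_R\qquad(F\in R).\tag{S.3}$$

Let $0<\eta\le1$, $\delta=c_0\eta^2$ and $k=d+1$, where $c_0\le1$ is chosen below. For $F\in R$, set
$$a(F,z)=a_{F,t_R}(z),\qquad t_R=\min\{1,(\eta/\tau_R)^{1/4}\}.$$
This function is invariant under signed row permutations of $F$, because $H(F)$ is. It vanishes when $\tau_R\le\eta$, because $\chi_1=0$.

**Lemma 4.** *If $c_0=c_0(K)$ is small enough, there are countably many probabilities $w_v$ summing to one, admissible laws $P_v$ and tilts $a_v$ such that $Q=\sum_vw_vP_v^{\otimes m}$ satisfies*
$$Q(\sigma_m\le t)\le Ct^d\quad\text{for all }t>0,\tag{S.4}$$
$$\sum_vw_va_v(z)P_v^{\otimes m}(dF)=a(F,z)\,Q(dF)\quad\text{for all }z.\tag{S.5}$$

*Proof.* **Step 1: separating the rows on a cell.** Let $R$ have center $F_R$ and side $\tau>\eta$. Write $F_R=NV$, where $N=(F_RF_R')^{1/2}$ and $VV'=I_m$. By (S.3), any complex $F$ whose entries are within $\tau$ of those of $F_R$ equals $N(V+E)$ with $\|E\|\le1/4$. Then $\|(V+E)(V+E)'-I\|\le9/16$, and so
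$$\|F'(FF')^{-1}\|=\big\|(V+E)'\{(V+E)(V+E)'\}^{-1}N^{-1}\big\|\le C/\tau.$$
Thus $H$ is holomorphic on this polydisc, with $\|H\|\le C\tau^{-2}$. By (S.2), $|a_{F,t_R}(z)|\le Cc_0\eta/\tau$ there. Cauchy's estimates give, for $F\in R$,
$$a(F,z)=\sum_\iota c_{R,\iota}(z)\Big\{\frac{2(F-F_R)}\tau\Big\}^\iota,\qquad\sum_\iota\|c_{R,\iota}\|_\infty\le Cc_0\frac\eta\tau.\tag{S.6}$$
The coefficients are real and satisfy $\int c_{R,\iota}\bar\pi=0$. Each monomial is a product of functions of single rows, each bounded by one on $R$.

**Step 2: one generation.** A *$\rho$-piece* is a probability law on a dyadic cube of side $\rho$ in $\mathbb R^K$, with density at most $2\rho^{-K}$. An admissible law has *scale $\rho$* if it is a finite mixture of $\rho$-pieces. We claim that for such a law,
$$a(F,z)P^{\otimes m}(dF)=\sum_i\tilde a_i(z)P_i^{\otimes m}(dF),\qquad\sum_i\|\tilde a_i\|_\infty\rho_i^{-d}\le\tfrac12\rho^{-d},\tag{S.7}$$
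where $P_i$ has scale $\rho_i$ and $\int\tilde a_i\bar\pi=0$.

The law $P^{\otimes m}$ is a mixture of products of $\rho$-pieces. Consider one such product $\nu$, supported on a dyadic cube $R_0$. If a cell $R$ overlaps $R_0$, then $R\cap R_0$ is a dyadic cube of side $\varrho=\min(\rho,\tau_R)$. On this cube, the density of $\nu$ times a monomial from (S.6) is a product of $m$ row functions, each bounded by $2\rho^{-K}$.

A row function $\varphi$ with $|\varphi|\le\varrho^{-K}$ is the difference of $\varphi+3\varrho^{-K}$ and $3\varrho^{-K}$ on its cube. These are multiples of $\varrho$-pieces, with combined mass at most $7$. Our product is therefore a signed combination of products of $\varrho$-pieces, with absolute coefficients summing to at most
$$14^m(\varrho/\rho)^{mK}=14^m|R\cap R_0|/|R_0|.$$

Sum over the monomials and cells, average over $\nu$, and apply $\operatorname{Sym}$. The left side of (S.7) is unchanged. Lemma 3 turns each product of $\varrho$-pieces into a bounded combination of powers $P_I^{\otimes m}$. Each $P_I$ has scale $\varrho$, since $P_0$ is a mixture of $\varrho$-pieces. This proves the identity in (S.7).

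By (S.3) and Lemma 1(a), the cells of side $\tau$ occupy at most a fraction $C\min(1,\tau/\rho)^d$ of $R_0$. Summing over dyadic $\tau>\eta$ gives
$$\sum_i\|\tilde a_i\|_\infty\rho_i^{-d}\le Cc_0\sum_{\tau>\eta}\frac\eta\tau\,\frac{\min(1,\tau/\rho)^d}{\min(\rho,\tau)^d}=Cc_0\rho^{-d}\sum_{\tau>\eta}\frac\eta\tau\le2Cc_0\rho^{-d}.$$
A small $c_0$ gives (S.7).

**Step 3: iteration.** Build a tree whose root has law $P_0$, scale one, weight one and tilt zero. At a node with law $P$ and weight $w$, apply (S.7). For each nonzero term, add a child with law $P_i$, scale $\rho_i$, weight $w\|\tilde a_i\|_\infty$ and tilt $\tilde a_i/\|\tilde a_i\|_\infty$.

By (S.7), generation $j$ contributes at most $2^{-j}$ to $\sum_vw_v\rho_v^{-d}$. Hence
$$1\le\sum_vw_v\le\sum_vw_v\rho_v^{-d}\le2.$$
Normalize the weights. Grouping the terms on the left of (S.5) by their parents proves (S.5), and all sums converge absolutely. Finally, Lemma 1(a) gives $P_v^{\otimes m}(\sigma_m\le t)\le C(t/\rho_v)^d$, which proves (S.4). ∎

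*Proof of Theorem 1(a).* Put $\delta=c_1r_s$, with $c_1\le1$ to be chosen, and $\eta^2=\delta/c_0$. Then $\eta\to0$, $s\delta\le1$ and $b^2\le\delta\le\eta^2$. Choose $J=\lfloor p/(2s)\rfloor\ge\sqrt p/3$ disjoint blocks $B_1,\dots,B_J$ of size $s$.

Under the reference law $\mathbb Q_0$, take $\beta^*=0$, $\Sigma_u=I$ and $\sigma^2=1$. Each group draws a node $v$ with probability $w_v$ and uses the factor law $P_v$. Independently, it draws from $\pi$ the vector $\gamma$, one shared loading for each block, and one loading for each remaining column.

Under $\mathbb Q_l$, $1\le l\le J$, use (S.1) with $B=B_l$. Given $v$, the pair $z$ formed by the loading of $B_l$ and $\gamma$ now has density $(1+a_v)\bar\pi$. Nothing else changes. By (S.5), the joint law of $(F,z)$ is
$$\{1+a(F,z)\}\,Q(dF)\,\bar\pi(z)\,dz.$$

Reveal $F$, which has law $Q$ under both $\mathbb Q_0$ and $\mathbb Q_l$. Given $F$, the pair $(x,y)$ has density $q_F^0[1]$ or $q_F^b[1+a(F,\cdot)]$, respectively. The remaining data are conditionally independent of this pair and have the same conditional law in both cases. By Lemma 2, (S.3) and (S.4), the chi-squared divergence for one group is at most
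$$Cb^{2d+2}+Cb^2\sum_{\tau\text{ dyadic}}\tau^d\exp\{-\tfrac12\max(1,\tau/\eta)^{1/4}\}\le Cb^2\eta^d.$$
Consequently, for small $c_1$,
$$\mathrm{KL}(\mathbb Q_l\|\mathbb Q_0)\le CGs\,\delta^{(d+4)/2}=Cc_1^{(d+4)/2}\log p\le\tfrac14\log J.$$

By Fano's inequality, every rule for identifying $l$ has average error probability at least
$$1-\frac{\max_l\mathrm{KL}(\mathbb Q_l\|\mathbb Q_0)+\log2}{\log J}\ge\tfrac34-o(1).$$
The $J$ coefficient vectors are separated by $\sqrt{2s}\,\delta$ in $\ell_2$ and by $\delta$ in the maximum norm. This proves (a). ∎

### S3. Proof of Theorem 1(b)

Use one block $B$ of size $s$, with i.i.d. loadings from $\pi$ in the other columns. The factors are no longer revealed. Let $o_F$ be the density of $F\ell+N(0,I_m)$ for $\ell\sim\pi$. After discarding the contrasts within $B$, define
$$\mathcal L_F^b[a]=q_F^b[a]\otimes o_F^{\otimes(p-s)},\qquad\mathcal L_P^b[a]=\int\mathcal L_F^b[a]\,P^{\otimes m}(dF).$$
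For $u\ge0$, let $F(u)=((FF'+uI)^{1/2},0)\in\mathbb R^{m\times K}$. This is possible because $m\le K$. Since $\pi$ is rotation invariant, $\mathcal L_{F(0)}^b[1]=\mathcal L_F^b[1]$.

**Lemma 5.** *If $s\le\sqrt p$ and $0\le b\le1/2$, then $\|\partial_u^k\mathcal L_{F(u)}^b[1]\|_{L^1}\le C_kp^{k/2}$ for all $F$ and $u>0$.*

*Proof.* Write $\pi(v)=\varpi_0(\|v\|^2)$. Define $\varpi_{j+1}(x)=\int_x^\infty\varpi_j$ and $\pi_j(v)=\varpi_j(\|v\|^2)$. Each $\varpi_j$ is nonincreasing and vanishes beyond one, so $0\le\pi_j\le\pi$. Also $v\pi_j(v)=-\nabla\pi_{j+1}(v)/2$ and $\{\partial_uF(u)\}F(u)'=I/2$. For smooth $\varphi$, integration by parts gives
$$\partial_u\int\varphi(F(u)v)\pi_j(v)\,dv=\frac14\int(\Delta\varphi)(F(u)v)\,\pi_{j+1}(v)\,dv.$$

Apply this repeatedly to the Gaussian kernels, and write $o=o_{F(u)}$. The Cauchy–Schwarz step of Lemma 2 and $\pi_j\le\pi$ give $\int(\partial_u^jo)^2/o\le C_j$. Applying the identity in both $\ell$ and $\gamma$ gives $\|\partial_u^jq_{F(u)}^b[1]\|_{L^1}\le C_js^j\le C_jp^{j/2}$.

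Expand $\partial_u^jo^{\otimes(p-s)}$ by the product rule. Since $\int\partial_u^io=0$ for $i\ge1$, terms that differentiate different sets of columns are orthogonal in $L^2(1/o^{\otimes(p-s)})$. There are at most $C_jp^j$ such sets, and the terms belonging to one set have total norm at most $C_j$. The weighted $L^2$ norm, and hence the $L^1$ norm, is at most $C_jp^{j/2}$. One more use of the product rule proves the lemma. ∎

*Proof of Theorem 1(b).* Fix an integer $k\ge2$ with $k\kappa/3>A$, and put
$$\theta=p^{-\kappa/3},\qquad\eta^2=\theta p^{-1/2},\qquad t=\theta^{1/4},\qquad\delta=p^{-1/2-\kappa}.$$
Then $\delta\eta^{-2}t^{-4}=\theta$, $b\le\theta$ and $s\delta\le1$. Below, $O(\cdot)$ refers to the $L^1$ norm, uniformly in $F$.

By Lemma 5 and continuity at $u=0$, the $k$th difference of $\mathcal L_{F(u)}^b[1]$ with step $\eta^2$ is $O(\theta^k)$. Write $F_l=F(l\eta^2)$ and $c_l=(-1)^{l+1}\binom kl$. Then
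$$\mathcal L_F^b[1]=\sum_{l=1}^kc_l\mathcal L_{F_l}^b[1]+O(\theta^k),$$
and the same holds with $b=0$.

Each $F_l$ has $\|H(F_l)\|\le\eta^{-2}$, so (S.2) gives $\|a_{F_l,t}\|_\infty\le C_k\theta$. The $L^1$ error in Lemma 2 is at most $C_k(b^k+e^{-1/(4t)})\le C_k\theta^k$. Therefore, for every $F$, singular or not,
$$\mathcal L_F^0[1]-\mathcal L_F^b[1]=\sum_{l=1}^kc_l\mathcal L_{F_l}^b[a_{F_l,t}]+O(\theta^k).\tag{S.8}$$

Integrate (S.8) against $P^{\otimes m}$ for a symmetric law $P$, and average over signed row permutations $O$ of the data. The left side is unchanged and the remainder does not increase. The map $O$ sends $\mathcal L_{F_l}^b[a]$ to $\mathcal L_{OF_l}^b[a]$, so Lemma 3 applies with point masses at the rows of $F_l$. Divide each $a_{F_l,t}$ by $C_k\theta$ and absorb the signs of the coefficients into it. This gives
$$\mathcal L_P^0[1]-\mathcal L_P^b[1]=\int\mathcal L_{\tilde P}^b[\tilde a]\;\mathcal T(P;d\tilde P,d\tilde a)+O(\theta^k),\tag{S.9}$$
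where $\mathcal T$ is a positive kernel of mass at most $C_k\theta$ on pairs consisting of a law and a tilt.

Let $\mu_0$ be the unit mass at $(P_0,0)$, and put $\mu_{j+1}=\int\mathcal T(P;\cdot)\,\mu_j(dP,da)$. Each step increases squared row norms by at most $k\eta^2$. All laws in the first $k$ generations are thus admissible once $k^2\eta^2\le1$.

Let $\mu=\mu_0+\dots+\mu_k$. Integrate (S.9) against $\mu_0,\dots,\mu_{k-1}$ and add the results. Since $\mu_k$ has mass at most $C_k\theta^k$ and the tilt under $\mu_0$ is zero,
$$\Big\|\int\big(\mathcal L_P^0[1]-\mathcal L_P^b[1+a]\big)\,\mu(dP,da)\Big\|_{L^1}\le C_k\theta^k.$$

The mass of $\mu$ is at least one. Normalize it, and draw $(P,a)$ from it independently in each group. Under the first hypothesis, $\beta^*=0$, $\Sigma_u=I$, $\sigma^2=1$ and $z\sim\bar\pi$. Under the second, (S.1) holds and $z\sim(1+a)\bar\pi$. The two laws of the full data are at total variation distance at most $C_kG\theta^k\to0$. Every test therefore has average error probability at least $1/2-o(1)$. The two coefficient vectors are $\sqrt s\,\delta$ apart, which proves (b). ∎

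### S4. Proofs of Theorem 2 and Corollary 1

Constants may now depend on $K$, $M$, $A$, $\kappa$ and $L$. Note that $h\to0$ and $Gh^{d/2}\ge h^{-2}\log p$.

**Step 1: the threshold.** Write $S_g=W_g+\vartheta I+E_g$, where $W_g=F_g\Lambda_g\Lambda_g'F_g'/p$ and $\vartheta=\operatorname{tr}(\Sigma_u)/p$. Given $F_g$, the entries of $F_g\Lambda_gU_g'/p$ are Gaussian with variance at most $C\|F_g\|^2/p$. The entries of $U_gU_g'/p-\vartheta I$ are centered Gaussian quadratic forms with variance at most $C/p$. Hence $\mathbb E\|E_g\|^q\le C_qp^{-q/2}$ for every $q$. Since $h\ge p^{-1/2+\kappa}$, the event $\mathcal E_g=\{\|E_g\|\le h\}$ fails with probability smaller than any fixed power of $1/p$.

By Assumptions 1 and 4, $\mathbb P\{\lambda_{\min}(W_g)\le h\}\ge ch^{d/2}$. With probability tending to one, this event occurs in some group and all the $\mathcal E_g$ hold. Then $\hat t$ is one of at most five multiples of $h$ in $[\vartheta+3h,\vartheta+7h]$. By a union bound, it suffices to treat each such deterministic value $t$ in place of $\hat t$.

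Fix $t$, and drop the group index where possible. Put $T=\operatorname{tr}\Psi\le m$ and $\bar T=\mathbb ET$. On $\mathcal E\cap\{\lambda_{\min}(W)\le h\}$ we have $T\ge\psi(1)$. With the choice of $L$, this gives
$$\bar T\ge ch^{d/2}\ge cp^{-d/4},\qquad\frac1{ph}\le Ch\bar T^{1/L}.\tag{S.10}$$

We use two regularity properties. First, $T^{1/L}$ is a $(C/h)$-Lipschitz function of $S$, by Weyl's inequality. Second, the derivative of $S\mapsto\Psi$ has norm at most $Ch^{-1}T^{1-1/L}$. Indeed, the derivative of a $C^1$ matrix function acts in an eigenbasis by entrywise multiplication with first divided differences (Bhatia (1997, Theorem V.3.3)), and $0\le\psi'\le L\psi^{1-1/L}$.

**Step 2: bias.** Write the columns of $(X,Y)$ as $Z_j=F\ell_j+V_j$, $j\le p+1$, where $\ell_{p+1}=\gamma^*$ and $V=(U,U\beta^*+\epsilon)$. The rows of $V$ are i.i.d. $N(0,\Omega)$, and $\|\Omega\|_1\le C$ by Assumption 3. Fix $j,k$, and let $D=Z_j'\Psi Z_k-\Omega_{jk}T$.

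The matrix $\Psi$ vanishes on the eigenspaces of $S$ with eigenvalues above $t$. Since $FF'\preceq MW$,
$$|\ell_j'F'\Psi F\ell_k|\le M^3\operatorname{tr}(\Psi W)\le M^3(7h+\|E\|)T.\tag{S.11}$$
By Step 1, the expectation of the right side is at most $Ch\bar T$.

Let $\omega=(\Omega_{jl})_{l\le p}$. As $\|\omega\|_1\le C$, the vector $X\omega$ has bounded moments of every order. For $v\in\mathbb R^m$, the shift $V\mapsto V+v\Omega_{j\cdot}$ changes $Z_k$ by $\Omega_{jk}v$ and changes $S$ by
$$p^{-1}\{v(X\omega)'+(X\omega)v'+\|\omega\|^2vv'\}.\tag{S.12}$$
Gaussian integration by parts, conditionally on $F$, followed by Hölder's inequality and (S.10), gives
$$|\mathbb E(V_j'\Psi Z_k)-\Omega_{jk}\bar T|\le\frac C{ph}\mathbb E\big(T^{1-1/L}\|X\omega\|\|Z_k\|\big)\le\frac C{ph}\bar T^{1-1/L}\le Ch\bar T.$$
The same argument gives $|\mathbb E(V_k'\Psi F\ell_j)|\le Ch\bar T$, since the shift does not change $F\ell_j$. Adding the three terms, we obtain $|\mathbb ED|\le Ch\bar T$. Because $\mathbb ED^2\le C$, Step 1 also gives $|\mathbb E(D1_{\mathcal E})|\le Ch\bar T$.

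**Step 3: concentration.** Let $T_v$ be the value of $T$ after the shift in Step 2. Gaussian exponential tilting gives
$$\mathbb E(Te^{v'V_j})=e^{\Omega_{jj}\|v\|^2/2}\,\mathbb ET_v.$$
By the Lipschitz property, (S.12), Minkowski's inequality and (S.10),
$$(\mathbb ET_v)^{1/L}\le\bar T^{1/L}+\frac{C(1+\|v\|^2)}{ph}\le C(1+\|v\|^2)\bar T^{1/L}.$$
Hence $\mathbb E(Te^{v'V_j})\le Ce^{C\|v\|^2}\bar T$ for all $v$. It follows that $\mathbb E(T\|V_j\|^{2q})\le C^qq!\,\bar T$ for all integers $q\ge1$.

On $\mathcal E$, (S.11) and the Cauchy–Schwarz inequality give $|D|\le CT(1+\|V_j\|^2+\|V_k\|^2)$. Since $T\le m$, we get $\mathbb E|D1_{\mathcal E}|^q\le C^qq!\,\bar T$.

Let $N=\sum_g\bar T_g\ge ch^{-2}\log p$. Bernstein's inequality in its moment form shows that, with probability at least $1-2p^{-3}$,
$$\Big|\sum_gD_g1_{\mathcal E_g}\Big|\le C\big(hN+\sqrt{N\log p}+\log p\big)\le ChN.$$
Moreover, $\operatorname{var}(\sum_gT_g)\le mN$, so $\sum_gT_g\ge N/2$ with probability tending to one. A union bound over $j$, $k$ and $t$ now gives, with probability tending to one,
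$$\|\hat\Sigma-\Sigma_u\|_{\max}+\|\hat\xi-\Sigma_u\beta^*\|_\infty\le Ch.\tag{S.13}$$

**Step 4: the coefficient.** On (S.13), $\beta^*$ is feasible in (3.1) if $C_0$ is large. Thus $\|\hat\beta\|_1\le\|\beta^*\|_1\le M$. The error $e=\hat\beta-\beta^*$ then satisfies $\|e\|_1\le\min(2M,2\sqrt s\|e\|)$ and
$$\|\Sigma_ue\|_\infty\le\|\hat\Sigma e\|_\infty+\|\hat\Sigma-\Sigma_u\|_{\max}\|e\|_1\le2C_0h+Ch.$$
Multiplying by $\Sigma_u^{-1}$ gives the maximum-norm bound. The $\ell_2$ bound follows from
$$\|e\|^2/M\le e'\Sigma_ue\le2\sqrt s\,\|e\|\,\|\Sigma_ue\|_\infty.$$
This proves Theorem 2. ∎

*Proof of Corollary 1.* If $A<1+d/4$, then $r_1\ge p^{-1/2+\kappa}$ for some $\kappa>0$. Statement (a) follows from Theorem 2 and from Theorem 1(a) with $s=1$, since the classes increase with $s$. If $G\ge p^{1+d/4}$, then $r_1\le p^{-1/2}\log p$. Statement (b) follows from Theorems 1(b) and 2, since $\kappa$ is arbitrary. ∎
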